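# Butterfly Networks as Subspace Embeddings: Superlinear Width, but Barely

Claude

*Autonomous unpublished manuscript*

## Abstract

A truncated butterfly network is a weighted FFT circuit in which only $\ell$ of the $n$ outputs are kept. With the weights of the subsampled randomized Hadamard transform, it embeds a $k$-dimensional subspace at width $\ell=O(k\log k)$, whereas a dense matrix needs only $O(k)$ rows. We ask what the best choice of weights and outputs can achieve. For $n\ge k\log k$, we give a distribution of subspaces on which every network, random or trained, needs width $\Omega(k\log\log^*k)$ to have constant distortion with probability $1/2$. The iterated logarithm is not an artifact of the proof: for constant distortion and failure probability, width $k(\log^*k)^{O(1)}$ suffices. The construction keeps a fixed set of outputs and shares random signs in a hierarchical pattern. It lowers the width in the known worst-case guarantee for encoder-decoder butterfly networks from $O(k/\epsilon+k\log k)$ to $O(k/\epsilon)+k(\log^*k)^{O(1)}$. Finally, for small constant error and $n\ge k/\delta$, a small failure probability $\delta$ requires width $\Omega((k+\log\frac1\delta)\log\frac1\delta)$.

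## 1 Introduction

A butterfly network applies $\log n$ layers of $2\times2$ gadgets to a vector of length $n$, following the wiring of the FFT. Discarding all but $\ell$ outputs gives a *truncated butterfly network* of *width* $\ell$. The best known example is the subsampled randomized Hadamard transform (SRHT), a form of the fast Johnson–Lindenstrauss transform of Ailon and Chazelle (2009).

Ailon, Leibovitch and Nair (2020) proposed training all the weights of such a network, and using it as an encoder or as a learned sketch. Their worst-case guarantee comes from the random initialization. Following Sarlós (2006), width $O(k\log k+k/\epsilon)$ gives a rank-$k$ approximation within $1+\epsilon$ of the optimum. The term $k\log k$ is the price of embedding the top singular subspace with constant distortion, and the SRHT has to pay it (Tropp, 2011).

Once every weight is free, a limitation of the SRHT need not be a limitation of the architecture. Can some other weights, random or learned, embed subspaces at the width $O(k)$ of a dense layer? We show that they cannot, and that they can come extremely close.

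### 1.1 Our Contribution and Potential Impact

Let $\ell^*(k)$ be the least width at which a random truncated butterfly network preserves squared norms within $1\pm\frac12$ on any fixed $k$-dimensional subspace, with probability at least $1/2$. For large $k$ and every $n\ge k\log k$, we prove
$$c\,k\log\log^*k\ \le\ \ell^*(k)\ \le\ k\,(\log^*k)^{C}.$$
Here $\log^*k$ is the number of logarithms needed to bring $k$ down to at most $1$. Thus the largest dimension that can be handled with a given oversampling factor $\ell/k$ is finite, and it grows as a tower of exponentials.

**On the lower bound side.** Theorem 1 allows arbitrary real weights and an arbitrary set of outputs. It uses one distribution of inputs, so it also applies to a network trained with full knowledge of that distribution. Theorem 2 shows that, for large $n$ and small constant error, the failure probability on a single vector is at least $e^{-O(\sqrt\ell)}$. A dense matrix achieves $e^{-\Omega(\ell)}$.

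**On the constructive side.** Theorem 3 only changes signs in the Walsh–Hadamard circuit and fixes the outputs in advance. Corollary 4 gives the resulting guarantee for the encoder-decoder network. The constants are large, so these results describe the limits of the architecture and do not suggest practical parameters.

## 2 Related Work

The SRHT embeds $k$-dimensional subspaces with error $\epsilon$ and failure probability $\delta$ using $O(\epsilon^{-2}(k+\log\frac1{\epsilon\delta})\log\frac k\delta)$ rows (Cohen, Nelson and Woodruff, 2016, Theorem 9). Balabanov et al. (2022) prove a similar bound for a sum of Hadamard blocks with random signs on both sides. Our network is also a sum of blocks.

The optimum for general matrices is $\Theta(\epsilon^{-2}(k+\log\frac1\delta))$ rows (Nelson and Nguyen, 2014). Fast maps with a number of rows linear in $k$ are known. Chenakkod et al. (2024) follow a Hadamard transform by a sparse matrix, and Yang (2026) uses two randomized Hadamard transforms. Neither map is a single butterfly, and Theorem 1 shows that a single butterfly cannot match them.

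Lower bounds on Johnson–Lindenstrauss tails are known for particular distributions, such as circulant matrices (Freksen and Larsen, 2017) and subsampled Hadamard matrices (Bamberger, Krahmer and Ward, 2021). Ours hold for all distributions on the architecture, and use only its complementary low-rank property (Li et al., 2015). Barely superlinear bounds also occur for bounded-depth superconcentrators (Dolev et al., 1983), where they count wires.

Our lower bound uses the correlation rounding argument of Montanari (2008) and Raghavendra and Tan (2012). Our upper bound follows Krahmer and Ward (2011) in using random signs to reduce the problem to sparse and spread-out vectors. It estimates moments through the norm of a multiplication operator. This viewpoint is familiar from free probability (see Bandeira, Boedihardjo and van Handel, 2023), and Heidary (2026) uses such operators for sparse embeddings.

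## 3 Truncated Butterfly Networks and Their Blocks

We write $\log$ for $\log_2$ and $\|\cdot\|$ for the Euclidean and spectral norms. The letters $c,C$ denote positive absolute constants. The dimension $n$ is a power of two, and coordinates are numbered from $0$.

### 3.1 Networks and Embeddings

**Definition 3.1.** A *butterfly* is a product $B_{\log n-1}\cdots B_0$, where $B_i(x,x')=0$ unless $x$ and $x'$ agree outside bit $i$. A *truncated butterfly network* of width $\ell$ consists of $\ell$ rows of a butterfly.

**Definition 3.2.** A matrix $B$ has *distortion at most $A$* on a subspace $E$ if it is injective on $E$ and $\|Bx\|^2\le A\|Bx'\|^2$ for all unit $x,x'\in E$. A random matrix is an *$(\epsilon,\delta,k)$-embedding* if, for each $E$ of dimension at most $k$, with probability at least $1-\delta$ all $x\in E$ satisfy $|\|Bx\|^2-\|x\|^2|\le\epsilon\|x\|^2$.

### 3.2 The Image of a Block

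For a power of two $m$, a *block* of length $m$ is an interval $I=\{jm,\dots,jm+m-1\}$. The first $\log m$ layers map the coordinate subspace $\mathbb R^I$ into itself. The remaining layers never change an index modulo $m$.

Let the *class* $O_a$ consist of the kept outputs congruent to $a$ modulo $m$. Let $v_{I,a}\in\mathbb R^{O_a}$ be the image of $e_{jm+a}$ under the remaining layers and the truncation, scaled to unit length unless it is zero. Put
$$P_I=\sum_{a=0}^{m-1}v_{I,a}v_{I,a}^T.$$
This is an orthogonal projection, since the classes are disjoint.

**Proposition 3.1.** Let $B$ be a truncated butterfly network.

1. If $B$ is injective on $\mathbb R^I$, then every $v_{I,a}$ is nonzero and the range of $P_I$ is $B\mathbb R^I$.
2. If $I_1,\dots,I_t$ are disjoint blocks of any lengths and $B$ has distortion at most $A$ on $\mathbb R^{I_1\cup\dots\cup I_t}$, then $\|\sum_iP_{I_i}\|\le A$.

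*Proof.* The space $B\mathbb R^I$ lies in the span of the $m$ vectors $v_{I,a}$, so part 1 follows by comparing dimensions. In part 2, vectors $x_i\in\mathbb R^{I_i}$ are orthogonal, which gives $\|\sum_iBx_i\|^2\le A\sum_i\|Bx_i\|^2$. Hence the summation map on $\bigoplus_iB\mathbb R^{I_i}$ has squared norm at most $A$. Its product with its adjoint is $\sum_iP_{I_i}$. ∎

## 4 Lower Bounds for Arbitrary Weights

**Theorem 1.** For all sufficiently large $k$ and all $n\ge k\log k$, there is a distribution $\mathcal D$ on coordinate subspaces of $\mathbb R^n$ of dimension at most $k$ with the following property. For every $A\ge1$, a truncated butterfly network that has distortion at most $A$ on $E\sim\mathcal D$ with probability at least $1/2$ has width
$$\ell\ \ge\ \frac cA\,k\log\log^*k.$$

By averaging, the same bound holds for random networks. The proof is in Appendix A.

Informally, it sets two requirements against each other. To embed $t$ random blocks of length about $k/t$, the vectors $v_{I,a}$ must be well placed in all classes $a$ at once. This forces the blocks into a number of *types* bounded in terms of $t$, such that blocks of one type have overlapping images. A long random list of much shorter blocks then contains a member of any typical type. Repeating this over $\Omega(\log^*k)$ scales produces disjoint blocks whose images all overlap one vector, against Proposition 3.1.

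**Theorem 2.** Let $\epsilon\le1/8$, $\delta\le\epsilon^8$ and $n\ge k/\delta$. A random truncated butterfly network of width $\ell$ that is an $(\epsilon,\delta,k)$-embedding satisfies
$$\ell\ \ge\ c\,\frac{(k+\log\frac1\delta)\log\frac1\delta}{\epsilon^2\log\frac1\epsilon}.$$

The proof is in Appendix B. For fixed $\epsilon$ and $\delta\le1/k$, the SRHT bound in Section 2 matches it.

The case $k=1$ shows that no distribution of truncated butterflies preserves norms with failure probability $e^{-\Omega(\epsilon^2\ell)}$ for all $n$. This is the tail that appears in Lemma B.1 of Ailon et al. (2020). We read that lemma as a statement about norms. As printed it bounds $\|x-B^TBx\|$, which is close to $1$ for most unit vectors when $\ell\ll n$, because $B^TB$ has rank at most $\ell$.

## 5 A Network of Nearly Linear Width

**Theorem 3.** Let $\epsilon,\delta\in(0,\frac12]$, and let $2\le\ell\le n$ be a power of two with
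$$\ell\ \ge\ k\left(\epsilon^{-1}\log\tfrac1\delta\,\log^*\ell\right)^{C}.$$
There is a random truncated butterfly network $B$, keeping the first $\ell$ outputs, that is an $(\epsilon,\delta,k)$-embedding. It also satisfies, for all $x,y$,
$$\mathbb E\big(\langle Bx,By\rangle-\langle x,y\rangle\big)^2\le\frac4\ell\|x\|^2\|y\|^2.\tag{1}$$

The proof is in Appendix C. Random signs enter at $O(\log^*\ell)$ depths, and those near the output are repeated across most classes. This creates the types that the lower bound predicts. A tensor product of further signs at the output keeps the overlap within a type small.

In the encoder-decoder butterfly network, $X\in\mathbb R^{n\times d}$ is approximated by $DEBX$, with dense $D\in\mathbb R^{n\times k}$ and $E\in\mathbb R^{k\times\ell}$. Let $X_k$ be the best rank-$k$ approximation of $X$, and let $\Delta_k=\|X-X_k\|_F^2$.

**Corollary 4.** Let $k\ge3$ and $\epsilon>0$, and let $\ell\le n$ be a power of two with $\ell\ge Ck/\epsilon+k(\log^*k)^C$. There is a random truncated butterfly network $B$ of width $\ell$ such that, for every $X$, with probability at least $3/4$,
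$$\min_{D,E}\|X-DEBX\|_F^2\le(1+\epsilon)\Delta_k.$$

*Proof.* We follow Sarlós (2006). Since $\log^*\ell\le1+\log^*\max(k,\ell/k)$, Theorem 3 applies with error $1/2$ and failure probability $1/8$. Let $U$ hold the top $k$ left singular vectors of $X$, and let $T=X-X_k$. When $B$ embeds the range of $U$, the choice $D=U$, $E=(BU)^\dagger$ has loss
$$\Delta_k+\|(BU)^\dagger BT\|_F^2\le\Delta_k+4\|U^TB^TBT\|_F^2.$$
By (1), $\mathbb E\|U^TB^TBT\|_F^2\le4k\Delta_k/\ell$. Markov's inequality finishes the proof. ∎

**The choice of outputs.** Ailon et al. sample the outputs uniformly. With that choice, the coupon-collector obstruction of Tropp (2011) survives training. Let $m\ge4$ be the largest power of two at most $k$, and let $\ell\le\min(\frac n2,\frac16m\ln m)$. Each class is empty with probability at least $(1-2/m)^\ell\ge m^{-1/2}$, and these events are negatively correlated. By Chebyshev's inequality, some class is empty with probability at least $1-m^{-1/2}$. By Proposition 3.1, a matrix whose column space is $\mathbb R^I$, for a block $I$ of length $m$, then has positive loss for all weights, although $\Delta_k=0$.

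## 6 Conclusion

**Discussion.** Almost all of the factor $\log k$ in the width of the SRHT can be removed without changing the wiring. An unbounded factor remains for every choice of weights and outputs, and it lies between two functions of $\log^*k$.

**Future Work.** We have not closed the gap between $\log\log^*k$ and $(\log^*k)^{O(1)}$, nor optimized the dependence on $\epsilon$ and $\delta$ in Theorem 3. Also, Frobenius low-rank approximation asks for less than a subspace embedding. Theorem 1 therefore leaves open whether width $O(k/\epsilon)$ is possible in Corollary 4.

## A Proof of Theorem 1

Throughout, $o(1)$ refers to $k\to\infty$ and is uniform in the other parameters.

**The distribution.** Let $m_0$ be the largest power of two at most $k/2$, and let $r=\lfloor\frac15\log^*k\rfloor$. Let $t_1$ be the power of two in $[r^3,2r^3)$, and let $t_{i+1}=2^{2^{2^{t_i}}}$. Then $t_r\le\log\log k$ for large $k$. A block of *scale $i$* is a block of length $m_0/t_i$. Sample the following blocks, independently and uniformly at their scales.

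- *Part 1.* For each $i\in[r]$, take $r$ lists of $\lfloor t_i/r^2\rfloor$ blocks of scale $i$.
- *Part 2.* For one uniformly random $i^*\in[r]$, take $t_{i^*}$ blocks of scale $i^*$.

Each part has total length at most $m_0$. Let $\mathcal D$ be the law of the coordinate subspace on their union. There are at most $2t_r$ blocks, and any two meet with probability at most $k/n\le1/\log k$. So all are disjoint with probability $1-o(1)$.

**Regular scales.** Suppose $B$ has width $\rho m_0$ and has distortion at most $A$ with probability at least $1/2$. Part 2 forces $\rho\ge1$. Assume for a contradiction that
$$A\rho\le c_0\ln r,\tag{2}$$
where $c_0$ is a small absolute constant.

Say that a family of blocks *passes* if its members are disjoint and $B$ has distortion at most $A$ on their union. Each part passes with probability at least $0.49$. Call scale $i$ *regular* if Part 2 passes with probability at least $1/4$ given $i^*=i$. At least $r/4$ scales are regular.

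Call a block *good* if it passes by itself. At a regular scale $i$, the fraction $\pi$ of blocks that are not good satisfies $(1-\pi)^{t_i}\ge1/4$. Hence $\pi\le2/t_i$.

Consider a partition of the blocks of length $m$ into cells. Let $I$ be a uniform block, and let $I'$ be a uniform block in the cell of $I$. Define the *overlap* of the partition as
$$\frac1m\,\mathbb E\operatorname{tr}(P_IP_{I'})=\frac1m\sum_a\mathbb E\langle v_{I,a},v_{I',a}\rangle^2=\frac1m\,\mathbb E\big\|\mathbb E[P_I\mid\text{cell}]\big\|_F^2.$$
By Jensen's inequality, refining the partition cannot decrease its overlap. Put $\eta=r^{-1/2}$.

**Claim A.1.** At a regular scale $i$, the blocks have a partition with at most $2^{2^{t_i^2}}$ cells and overlap at least $\eta$.

We finish the theorem first and prove the claim afterwards.

**A chain of overlapping blocks.** View these partitions as partitions of the coordinates. Let $\mathcal P_i$ be the common refinement of those from the regular scales up to $i$. Its cells are unions of blocks of scale $i$. For $i<r$, it has at most $\sqrt{t_{i+1}}$ cells.

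Choose a uniform coordinate $x_1$. For $i=1,\dots,r$, choose $x_{i+1}$ uniformly in the $\mathcal P_i$-cell of $x_i$. Let $I_i$ be the block of scale $i$ containing $x_i$. Let $u$ be the column $Be_{x_{r+1}}$ scaled to unit length, or zero if that column vanishes.

Every $x_i$ is uniform. Because the partitions are nested, later steps preserve the uniform distribution on a cell of $\mathcal P_i$. So, given $x_i$, the coordinate $x_{r+1}$ is uniform in the $\mathcal P_i$-cell of $x_i$.

Fix a regular scale $i$, put $m=m_0/t_i$, and let $I'$ be the block of scale $i$ containing $x_{r+1}$. Given $I_i$ and $I'$, the coordinate $x_{r+1}$ is uniform in $I'$. Suppose $I'$ is good, and let $\varsigma$ be the least squared singular value of the submatrix $B_{I'}$. Its columns have squared norm at most $A\varsigma$, and $B_{I'}B_{I'}^T\succeq\varsigma P_{I'}$. Thus
$$\mathbb E[uu^T\mid I_i,I']\succeq\frac1{Am}P_{I'}.$$
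Discarding the event that $I'$ is not good gives
$$\mathbb E\,u^TP_{I_i}u\ge\frac{\eta-2/t_i}{A}\ge\frac\eta{2A}.$$
Summing over regular scales, $\mathbb E\|\sum_iP_{I_i}\|\ge r\eta/(8A)$. This norm never exceeds $r$, so by (2),
$$\Pr\Big[\big\|\textstyle\sum_iP_{I_i}\big\|>A\Big]\ge\dfrac\eta{8A}-\dfrac Ar\ge r^{-2/3}.\tag{3}$$

**Part 1 contains such a chain.** Generate each list from independent uniform coordinates, and extend it to an infinite list. Using one list at each scale, take $x_1$ to be the first coordinate at scale $1$. For $i<r$, take $x_{i+1}$ to be the first coordinate at scale $i+1$ that lies in the $\mathcal P_i$-cell of $x_i$. This produces $r$ independent copies of $(I_1,\dots,I_r)$.

The expected position of $x_{i+1}$ in its list equals the number of cells of $\mathcal P_i$. So it lies beyond the original list with probability at most $2r^2/\sqrt{t_{i+1}}$. Hence all $r$ chains lie in Part 1 with probability $1-o(1)$.

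By (3), with probability $1-o(1)$ one of these chains has $\|\sum_iP_{I_i}\|>A$. Proposition 3.1 now shows that Part 1 passes with probability $o(1)$, a contradiction. Thus (2) fails, and $\ell>c_0m_0\ln r/A$. ∎

*Proof of Claim A.1.* Write $t=t_i$. The classes have average size $\rho t$, so the set $\mathcal A$ of classes of size at most $2\rho t$ contains at least half of them. Below, $a,a',a_1,a_2,\dots$ are independent and uniform in $\mathcal A$.

*Choosing the partition.* Let $X_a(I)$ be $v_{I,a}$ rounded to a $\frac1{4\sqrt t}$-net of the unit ball. The net can be taken to have at most $(1+8\sqrt t)^{2\rho t}\le e^{t^2}$ points. For a uniform block $I$, the chain rule for entropy gives
$$\sum_{\tau=0}^{T-1}\mathbb E\ \mathrm I(X_a;X_{a'}\mid X_{a_1},\dots,X_{a_\tau})\le\mathbb E\,\mathrm H(X_a)\le t^2,$$
where the expectations are over the indices. Take $T=t^{5t}$. We can fix $\tau<T$ and $a_1,\dots,a_\tau$ so that the *type* $\Theta=(X_{a_1},\dots,X_{a_\tau})$ satisfies
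$$\mathbb E_{a,a'}\,\mathrm I(X_a;X_{a'}\mid\Theta)\le t^2/T.$$
Partition the blocks by type. There are at most $e^{t^2T}\le2^{2^{t^2}}$ cells. Suppose the overlap is less than $\eta$. We show that the scale is not regular.

*The fraction of failing classes is concentrated.* Draw independent blocks $J_1,\dots,J_t$, and let $\boldsymbol\Theta$ list their types. Let $F_a$ be the event that the matrix with columns $X_a(J_1),\dots,X_a(J_t)$ has norm above $\frac32\sqrt A$. Rounding changes this norm by at most $1/4$. So $F_a$ implies $\|\sum_hP_{J_h}\|>A$, and the family does not pass.

Let $Y$ be the fraction of $a\in\mathcal A$ for which $F_a$ holds. Conditional mutual information adds over independent blocks. Pinsker's and Jensen's inequalities therefore give
$$\mathbb E\operatorname{Var}(Y\mid\boldsymbol\Theta)=\mathbb E\operatorname{Cov}(1_{F_a},1_{F_{a'}}\mid\boldsymbol\Theta)\le\sqrt{t^3/(2T)}.\tag{4}$$

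*Its conditional mean is not too small.* Put $K=\lceil r^{1/5}\rceil$. Given $\boldsymbol\Theta$, draw for each $h\in[t]$ independent candidates $J_{h,1},\dots,J_{h,K}$ of the $h$-th type. Call $h$ *spread* if the $K$ vectors $v_{J_{h,\kappa},a}$ are nonzero and have pairwise inner products at most $1/2$ in absolute value.

Two candidates have mean squared inner product below $2\eta$. So $h$ fails to be spread with probability at most $2K/t+4K^2\eta=o(1)$. Consequently, with probability $1-o(1)$ over $\boldsymbol\Theta$, at least $t/2$ indices are spread with conditional probability at least $1/2$.

Suppose at least $t/2$ indices are spread, and let $g$ be a standard Gaussian vector in $\mathbb R^{O_a}$. Sudakov's inequality states that $K$ vectors at pairwise distance at least $1$ satisfy $\mathbb E\max_\kappa\langle g,v_\kappa\rangle\ge c_1\sqrt{\ln K}$, for an absolute $c_1>0$. Hence
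$$\mathbb E\sum_h\max_\kappa\langle g,v_{J_{h,\kappa},a}\rangle^2\ge\frac t2c_1^2\ln K>8A\rho t\ge4A\,\mathbb E\|g\|^2,$$
where the strict inequality follows from (2) for small $c_0$. So some selection of one candidate for each $h$ gives a matrix of norm above $2\sqrt A$, and that selection satisfies $F_a$.

Given $\boldsymbol\Theta$, each of the $K^t$ selections has the law of $(J_1,\dots,J_t)$. A union bound gives $\mathbb E[Y\mid\boldsymbol\Theta]\ge\frac12K^{-t}\ge\frac12t^{-t}$ with probability $1-o(1)$. By (4) and Chebyshev's inequality,
$$\Pr[Y=0]\le o(1)+4t^{2t}\sqrt{t^3/(2T)}=o(1).$$
So the family passes with probability $o(1)$, contradicting regularity. ∎

## B Proof of Theorem 2

We use Theorem 9.3 of Alon (2003). It states that if $N^{-1/2}\le\theta<1/2$, then $N$ unit vectors with pairwise inner products in $[-\theta,\theta]$ span dimension at least $c\log N/(\theta^2\log\frac1\theta)$.

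Let $N=\lfloor\delta^{-1/4}\rfloor$, and let $m$ be the largest power of two at most $\max(\frac k2,\frac14\log_9\frac1\delta)$. Since $Nm\le n$, we can fix $N$ distinct blocks of length $m$. Some realization of $B$ preserves squared norms within $1\pm2\epsilon$ on $\mathbb R^{I\cup I'}$ for all pairs of these blocks:

- If $2m\le k$, take a union bound over the $\binom N2<1/\delta$ pairs.
- Otherwise $9^{2m}\le\delta^{-1/2}$. Take a $\frac14$-net with at most $9^{2m}$ points in the unit sphere of each $\mathbb R^{I\cup I'}$, and a union bound over these fewer than $1/\delta$ points. The norm of a quadratic form is at most twice its largest absolute value on such a net.

By Proposition 3.1, $v_{I,a}=Bx$ and $v_{I',a}=Bx'$ for some $x\in\mathbb R^I$ and $x'\in\mathbb R^{I'}$. Since $x\perp x'$,
$$|\langle v_{I,a},v_{I',a}\rangle|\le2\epsilon\|x\|\|x'\|\le\frac{2\epsilon}{1-2\epsilon}\le3\epsilon.$$
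Alon's theorem with $\theta=3\epsilon$ bounds $|O_a|$ from below. Summing over the $m$ classes gives the result. ∎

## C Proof of Theorem 3

For a matrix $z$, let $z^s$ be its $s$-th column, and let $\|z\|_1$ be the sum of the Euclidean norms of its rows. Then $\sum_s\|z^s\|_1^2\le\|z\|_1^2$. A *sign matrix* is a diagonal matrix of independent uniform signs. The orthogonal Walsh–Hadamard matrix of order $m$ is $H_m$, with columns $h_b$.

### C.1 A Lemma on Random Signs

**Lemma C.1.** Let $U\in\mathbb R^{N\times d}$ have norm at most $1$ and rows $u_i$. Put $w_i=\|u_i\|^2$ and $W=\operatorname{diag}(w_i)$. Let $\mathcal E$ be the space of $N\times K$ matrices whose $i$-th row lies in a prescribed subspace of $\mathbb R^K$, for each $i$. Suppose a quadratic form $\mathcal Q$ and numbers $\alpha_1,\alpha_2,\alpha_3\ge0$ satisfy
$$|\mathcal Q(W^{1/2}y+z)|\le\alpha_1\|y\|_F^2+\alpha_2\|z\|_F^2+\alpha_3\|z\|_1^2\qquad(y,z\in\mathcal E).$$
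For $0<\eta\le1$ and an integer $q\ge1$, put
$$\alpha=(1+\eta)\alpha_1+\alpha_2+22q^2\eta^{-2}\alpha_3.$$
With probability at least $1-dKe^{-\eta q}$, a sign matrix $D$ satisfies $|\mathcal Q(DUf)|\le(1+\eta)\alpha\|f\|_F^2$ for all $f$ with $Uf\in\mathcal E$.

*Proof.* Discard the zero rows of $U$, and put $\bar u_i=u_i/\|u_i\|$. Write $D=\operatorname{diag}(\xi)$. Let $Y(\xi)$ be the symmetric operator representing $f\mapsto\mathcal Q(DUf)$ on $\mathcal F=\{f:Uf\in\mathcal E\}$.

Take an $\mathcal F$-valued polynomial $f(\xi)=\sum_{|S|\le2q}f_S\prod_{i\in S}\xi_i$ with $\sum_S\|f_S\|_F^2=1$. The Walsh coefficient $x_T$ of $DUf(\xi)$ has $i$-th row $u_i^Tf_{T\triangle\{i\}}$. It lies in $\mathcal E$ and vanishes when $|T|>2q+1$. By Parseval's identity,
$$\mathbb E\langle f,Yf\rangle=\sum_T\mathcal Q(x_T),\qquad\sum_T\|x_T\|_F^2\le1.$$

For $i\notin T$, define $\omega_T(i)=2q\eta^{-2}\sum_{i'\in T}\langle u_i,\bar u_{i'}\rangle^2$. Since $\|U\|\le1$, we have $\sum_i\omega_T(i)\le2q\eta^{-2}|T|$. For $i\in S$ and $|S|\le2q$, Cauchy–Schwarz gives
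$$\sum_{i'\in S}|\langle\bar u_i,\bar u_{i'}\rangle|\le1+\eta\sqrt{\frac{\omega_{S\setminus i}(i)}{w_i}}\le(1+\eta)\frac{\max(w_i,\omega_{S\setminus i}(i))}{w_i}.$$

A Gram matrix is dominated by the diagonal matrix of its absolute row sums. This yields Selberg's inequality,
$$\sum_{i\in S}\frac{\langle\bar u_i,v\rangle^2}{\sum_{i'\in S}|\langle\bar u_i,\bar u_{i'}\rangle|}\le\|v\|^2.$$
Apply it to each column of each $f_S$, and sum:
$$\sum_T\sum_{i\notin T}\frac{\|(x_T)_i\|^2}{\max(w_i,\omega_T(i))}\le1+\eta.\tag{5}$$

Split $x_T=W^{1/2}y_T+z_T$, where the first term takes the rows $i\notin T$ with $\omega_T(i)\le w_i$, and $z_T$ takes all other rows. Then $y_T,z_T\in\mathcal E$, and
$$\sum_T\|y_T\|_F^2\le1+\eta,\qquad\sum_T\|z_T\|_F^2\le1.$$
To bound $\|z_T\|_1$, use Cauchy–Schwarz with unit weights on $T$ and weights $\omega_T$ outside $T$. The rows outside $T$ vanish unless $|T|<2q$, so (5) gives
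$$\sum_T\|z_T\|_1^2\le2(2q+1)+8q^2\eta^{-2}(1+\eta)\le22q^2\eta^{-2}.$$
The hypothesis now implies $|\mathbb E\langle f,Yf\rangle|\le\alpha$.

Thus multiplication by $Y$, compressed to polynomials of degree at most $2q$, has norm at most $\alpha$. Since $Y$ has degree at most two, the compression has no effect on the first $q$ multiplications of a constant vector. Summing over an orthonormal basis of $\mathcal F$ gives $\mathbb E\operatorname{tr}Y^{2q}\le dK\alpha^{2q}$. Markov's inequality and $(1+\eta)^{-2q}\le e^{-\eta q}$ finish the proof. ∎

### C.2 The Network

**Parameters.** Put
$$R=\epsilon^{-1}\log\tfrac1\delta\,\log^*\ell\ge2,\qquad\eta=\frac1{3R},\qquad\sigma=27R,\qquad\beta=\frac{\epsilon}{10^5R^2}.$$
Let $K$ be the least power of two at least $4\sigma^2/\beta^2$, and let $\Lambda=K^{C_1}$ for a large absolute integer $C_1$. Choose the exponent in the theorem so that $L=\ell/K\ge k\Lambda^{100}$. Put $M=\lceil36\ell^2/(\epsilon^2\delta)\rceil$.

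Starting from $x=L$, replace $x$ by the least power of two at least $(\log x)^{20000}$, for as long as $\log x>\Lambda^{1/200}$. Then append $\Lambda$ and $1$ to the sequence of values. In increasing order, this gives
$$L_0=1,\quad L_1=\Lambda,\quad\dots,\quad L_r=L.$$
Two replacements take $x$ below $\log x$, so $r\le2\log^*\ell+2\le3R$. Put $m_j=L_j/L_{j-1}$ and $\lambda_j=L_j^{1/100}$. For large $C_1$, every $\lambda_j$ with $j\ge1$ exceeds any absolute constant needed below, and
$$K,\ L_{j-1}\le\lambda_j,\qquad2\ln L_{j+1}\le\lambda_j\quad(j<r),\qquad\ln M\le\lambda_r.\tag{6}$$

**Construction on $M\ell$ inputs.** For $s\in[K]$ and $0\le j\le r$, we define a matrix $G_j^s$ with $L_j$ rows. Its columns form $M$ *groups* of $KL_j$ consecutive columns. In each group, $G_0^s$ is the $s$-th row of $\sqrt KH_K$. Recursively,
$$G_j^s=(G_{j-1}^s\otimes I_{m_j})\,\Phi_j^s\,D_j\,(I\otimes H_{m_j}).\tag{7}$$
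Indices at level $j$ are pairs $(i,a)$, where $i$ is an index at level $j-1$ and $a\in[m_j]$. The sign matrix $D_j$ is the same for all $s$. The diagonal matrix $\Phi_j^s$ has entry $\phi_j^{g,s}(a)$ at $(i,a)$, where $g$ is the group of $i$ and $\phi_j^{g,s}$ is a uniform sign vector. All these signs are independent.

Let $G$ be the vertical stack of the matrices $K^{-1/2}G_r^s$. Unrolling (7), its restriction to group $g$ is
$$\operatorname{diag}_s(\Psi^{g,s})\,(H_K\otimes I_L)\,\operatorname{diag}(Q^{g,1},\dots,Q^{g,K}),\qquad\Psi^{g,s}=\operatorname{diag}(\phi_1^{g,s}\otimes\dots\otimes\phi_r^{g,s}).\tag{8}$$
Each $Q^{g,\kappa}$ is built from the scalar $1$ by steps $Q\mapsto(Q\otimes I_m)D'(I\otimes H_m)$, with $D'$ a sign matrix. Such a step puts $\log m$ new layers in front of a butterfly. So (8) is an orthogonal $\ell\times\ell$ butterfly.

**Proposition C.1.** For an independent sign matrix $D$, the matrix $GD$ is an $(\epsilon/3,\delta/2,k)$-embedding.

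**Arbitrary $n$.** We use hashing, as in Clarkson and Woodruff (2013). Let $\Pi_0$ be an $M\times(n/\ell)$ matrix whose columns are independent uniform standard basis vectors. With a fresh sign matrix $D'$, put
$$\Pi=(\Pi_0\otimes I_\ell)D',\qquad B=GD\Pi.$$
Then $B$ is a horizontal concatenation of $\ell\times\ell$ butterflies. The first $\log\ell$ layers compute them, and the remaining layers add them into the first $\ell$ outputs.

Suppose a random matrix $F$ has unit columns with mean squared inner products at most $\theta$, and is independent of $D'$. Expanding in the signs gives
$$\mathbb E\big(\langle FD'x,FD'y\rangle-\langle x,y\rangle\big)^2\le2\theta\|x\|^2\|y\|^2.$$
For $F=\Pi_0\otimes I_\ell$ we can take $\theta=1/M$. So an orthonormal basis $U$ of a subspace of dimension at most $k$ satisfies $\mathbb E\|U^T\Pi^T\Pi U-I\|_F^2\le2k^2/M$. Hence $\Pi$ is an $(\epsilon/3,\delta/2,k)$-embedding, and Proposition C.1 makes $B$ an $(\epsilon,\delta,k)$-embedding.

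The entries of (8) are $\pm\ell^{-1/2}$, and its output signs are pairwise uncorrelated. So each column of $G$ has second moment matrix $I/\ell$. Columns in one group are orthogonal, and columns in different groups are independent. For $F=GD(\Pi_0\otimes I_\ell)$ we can therefore take $\theta=1/\ell+1/M$, which proves (1).

### C.3 Proof of Proposition C.1

Let $U$ be an orthonormal basis of a subspace of $\mathbb R^{M\ell}$ of dimension at most $k$. Let $W_r$ be the diagonal matrix of its squared row norms. Define $W_{j-1}(i)$ as the average of $W_j(i,a)$ over $a$. All these weights lie in $[0,1]$.

For a group or a set of groups $\mathcal H$, let $1_{\mathcal H}$ be the projection on its coordinates. The *mass* $\operatorname{tr}(W_j1_g)/L_j$ of a group $g$ does not depend on $j$, and the masses sum to at most $k/L\le\Lambda^{-100}$. For $j\le r$, let $\mathcal H_j$ be the set of groups of mass above $L_j^{-2}$. Let $\mathcal H_{r+1}$ contain all groups. These sets increase with $j$, and by (6),
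$$\mathcal H_0=\mathcal H_1=\emptyset,\qquad|\mathcal H_{j-1}|\le\lambda_j^2,\qquad|\mathcal H_{j+1}|\le e^{\lambda_j}.$$

Let $Z_j^s$ be $(G_j^s)^TG_j^s$ with all entries within a group set to zero. For a matrix $x$ with $K$ columns, put
$$\mathcal Z_j(x)=\sum_s(x^s)^TZ_j^sx^s.$$
Since (8) is orthogonal,
$$G^TG-I=\frac1K\sum_sZ_r^s.\tag{9}$$
Call $x$ *coherent* on $\mathcal H$ if, for each $g\in\mathcal H$, its rows in group $g$ are all multiples of one vector $\chi_g\in\{\pm1\}^K$.

Define $\sigma_1=1$, $b_1=0$, and
$$\sigma_{j+1}=(1+\eta)(\sigma_j+3),\qquad b_{j+1}=(1+\eta)^2(b_j+5\sigma\beta).$$
As $\eta r\le1$, we have $\sigma_r\le3er\le\sigma$ and $b_{r+1}\le5e^2r\sigma\beta\le\epsilon/3$. We prove the following statements by induction on $j=1,\dots,r$.

- **(A$_j$)** $\|G_j^sW_j^{1/2}\|\le\sigma_j$ for every $s$.
- **(B$_j$)** $|\mathcal Z_j(W_j^{1/2}y)|\le b_j\|y\|_F^2$ whenever $y$ is supported on $\mathcal H_j$ and coherent on $\mathcal H_{j-1}$.

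The induction uses two claims, which are proved at the end. When $j$ is fixed, we write $\lambda=\lambda_j$ and $\nu=\lambda^{-40}$, and $\gamma_p^s$ denotes column $p$ of $G_j^s$.

**Claim C.1.** For each $j\in[r]$, the following hold with probability at least $1-4e^{-\lambda}$, for all $s\ne s'$, all indices $p,p'$ in groups of $\mathcal H_{j+1}$, and all $g\in\mathcal H_{j-1}$.

1. $|\langle\gamma_p^s,\gamma_{p'}^s\rangle|\le\nu$ if $p\ne p'$.
2. $\|G_j^sW_j^{1/2}1_{\mathcal H_j^c}\|\le\beta$. This also holds, always, for $j=0$.
3. $|(Z_j^sW_j1_gZ_j^{s'})_{pp'}|\le\nu$.
4. $|(Z_j^sW_j1_{\mathcal H_{j-1}^c}Z_j^s)_{pp'}|\le\delta_{pp'}\|G_{j-1}^sW_{j-1}^{1/2}1_{\mathcal H_{j-1}^c}\|^2+\nu\sigma^{-2}\|G_j^sW_j^{1/2}\|^2$, where $\delta_{pp'}$ is the Kronecker delta.

**Claim C.2.** Assume (A$_j$), (B$_j$) and the conclusions of Claim C.1 up to level $j$. If $y$ is coherent on $\mathcal H_{j-1}$ and $z$ is supported on $\mathcal H_{j+1}$, then
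$$|\mathcal Z_j(W_j^{1/2}y+z)|\le(b_j+4\sigma\beta+2\beta)\|y\|_F^2+2\beta\|z\|_F^2+\lambda^{-30}\|z\|_1^2.\tag{10}$$

Since $\mathcal H_1$ is empty, part 2 of Claim C.1 gives (A$_1$), and (B$_1$) is trivial. Now let $j<r$. Condition on levels up to $j$, assuming the hypotheses of Claim C.2 hold, and on all $\Phi_{j+1}^s$.

We apply Lemma C.1 to the signs $D_{j+1}$ and to
$$U'=(I\otimes H_{m_{j+1}})W_{j+1}^{1/2},$$
with rows and columns restricted to $\mathcal H_{j+1}$. Row $(i,a)$ of $U'$ has squared norm exactly $W_j(i)$. Take $q=\lceil\lambda^5\rceil$, so that $22q^2\eta^{-2}\le\lambda^{13}$. By (6), each application fails with probability at most $e^{3\lambda-\lambda^4}$.

**Proof of (A$_{j+1}$).** For vectors $y,z$ supported on $\mathcal H_{j+1}$, statement (A$_j$) and part 1 of Claim C.1 give
$$\|G_j^s(W_j^{1/2}y+z)\|^2\le(\sigma_j+1)\big(\sigma_j\|y\|^2+\|z\|^2+\nu\|z\|_1^2\big).$$
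Summing over $a$, the form $x\mapsto\|(G_j^s\otimes I)\Phi_{j+1}^sx\|^2$ satisfies the same inequality. The lemma, with a single column, yields
$$\|G_{j+1}^sW_{j+1}^{1/2}1_{\mathcal H_{j+1}}\|\le(1+\eta)(\sigma_j+2).$$
By part 2 of Claim C.1 at level $j+1$, the other groups add at most $\beta\le1$.

**Proof of (B$_{j+1}$).** Fix sign vectors $\chi_g$ for $g\in\mathcal H_{j-1}$. There are at most $2^{\lambda^3}$ choices. Let $\mathcal E$ require the rows in each such group to be multiples of $\chi_g$, with no condition on the other rows.

For $x\in\mathcal E$, let $x[a]$ be the matrix with entries $\phi_{j+1}^{g,s}(a)\,x_{(i,a),s}$, where $g$ is the group of $i$. Each $x[a]$ is coherent on $\mathcal H_{j-1}$. By (7),
$$\mathcal Z_{j+1}(W_{j+1}^{1/2}f)=\mathcal Q(D_{j+1}U'f),\qquad\text{where }\mathcal Q(x)=\sum_a\mathcal Z_j(x[a]).$$
Summing (10) over $a$ verifies the hypothesis of Lemma C.1 with the same three coefficients. Since $\lambda^{13-30}\le\beta$, the resulting bound is at most $b_{j+1}\|f\|_F^2$. A union bound over the choices of $\chi_g$ covers every $f$ supported on $\mathcal H_{j+1}$ and coherent on $\mathcal H_{j-1}$. This includes those coherent on $\mathcal H_j$.

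**Conclusion.** Apply Lemma C.1 once more, with the same choice of $q$ at $j=r$, to $U$, the signs $D$ and the form $\mathcal Z_r$. Require all rows to be multiples of the all-ones vector $\mathbf 1$. The hypothesis is (10). Taking $f=v\mathbf 1^T/\sqrt K$ and using (9) gives
$$\big|\|GDUv\|^2-\|v\|^2\big|\le b_{r+1}\|v\|^2\le\frac\epsilon3\|v\|^2\qquad\text{for all }v.$$
The failure probabilities sum to at most $6\sum_je^{-\lambda_j}\le18Re^{-K}\le\delta/2$. ∎

*Proof of Claim C.1.* Write $m=m_j\ge\lambda^{99}$. For $p=(i,b)$, equation (7) gives
$$\gamma_p^s=\bar\gamma_i\otimes(\zeta_i\circ h_b).$$
Here $\bar\gamma_i$ is column $i$ of $G_{j-1}^s$, the symbol $\circ$ is the entrywise product, and $\zeta_i$ lists the signs of $\Phi_j^sD_j$ at $(i,\cdot)$. For fixed $s$, the $\zeta_i$ are independent and uniform, even given all the $\phi$'s.

Each of parts 1, 3 and 4 consists of at most $e^{3\lambda}$ inequalities. It suffices to show that each inequality fails with probability at most $2e^{-\lambda^2}$.

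*Part 1.* Write $p'=(i',b')$. If $i=i'$, the inner product is zero. Otherwise it is at most $|\langle\zeta_i\circ h_b,\zeta_{i'}\circ h_{b'}\rangle|$ in absolute value. Hoeffding's inequality bounds this by $\lambda\sqrt{2/m}\le\nu$.

*Part 2.* For $j=0$ the squared norm is $\operatorname{tr}W_0\le k/L\le\beta^2$. For $j\ge1$, condition on the $\phi$'s. Then $G_j^s$ is a concatenation of independent orthogonal $L_j\times L_j$ matrices, and each column has second moment matrix $I/L_j$. So $G_j^sW_j1_{\mathcal H_j^c}(G_j^s)^T$ is a sum of independent positive semidefinite matrices. Each has norm at most $\tau=1/L_j$, and the mean of the sum has norm at most $\mu=k/L$.

By the matrix Chernoff bound (Tropp, 2012), such a sum has norm at least $x\ge2e\mu$ with probability at most $L_j2^{-x/\tau}$. Take $x=\beta^2$ and sum over $s$.

*Part 3.* The entry vanishes if $p$ or $p'$ lies in $g$. Otherwise it equals
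$$(\gamma_p^s)^TG_j^sW_j1_g(G_j^{s'})^T\gamma_{p'}^{s'}=\big\langle\gamma_p^s,\ (I\otimes\operatorname{diag}\phi_j^{g,s})\,v\big\rangle,$$
where $v$ and $\gamma_p^s$ are independent of $\phi_j^{g,s}$. We have $\|v\|\le K$, since $\|G_j^s1_g\|^2=K$ for every $s$. The part of $\gamma_p^s$ multiplied by any one sign has norm $m^{-1/2}$. Hoeffding's inequality gives the bound $K\lambda\sqrt{2/m}\le\nu$.

*Part 4.* Let $\mathcal F$ be $\mathcal H_{j-1}^c$ without the groups of $p$ and $p'$, and let $\Sigma=G_j^sW_j1_{\mathcal F}(G_j^s)^T$. The entry equals
$$(\zeta_i\circ h_b)^T\,\Sigma'\,(\zeta_{i'}\circ h_{b'}),\qquad\Sigma'=(\bar\gamma_i\otimes I_m)^T\Sigma\,(\bar\gamma_{i'}\otimes I_m).$$
Condition on everything except the signs of $D_j$ at $(i,\cdot)$ and $(i',\cdot)$. This fixes $\Sigma'$. If $i\ne i'$, the conditional mean is zero. If $i=i'$, every diagonal entry of $\Sigma'$ equals
$$\theta=\bar\gamma_i^T\,G_{j-1}^sW_{j-1}1_{\mathcal F}(G_{j-1}^s)^T\,\bar\gamma_i\le\|G_{j-1}^sW_{j-1}^{1/2}1_{\mathcal H_{j-1}^c}\|^2,$$
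so the conditional mean is $\theta\,\delta_{bb'}$.

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that a quadratic form in uniform signs with matrix $F$ deviates from its mean by $O(\lambda\|F\|_F+\lambda^2\|F\|)$, except with probability $2e^{-\lambda^2}$. Here $\|F\|\le\|\Sigma\|/m$ and $\|F\|_F\le\|\Sigma\|/\sqrt m$. So the deviation is at most $\lambda^{-45}\|\Sigma\|\le\nu\sigma^{-2}\|G_j^sW_j^{1/2}\|^2$. ∎

*Proof of Claim C.2.* In this proof $G^s,Z^s,W,\mathcal Z$ refer to level $j$. Expand the form as $\mathcal Z(W^{1/2}y)+\mathcal Z(z)+2X$, where
$$X=\sum_s\langle y^s,W^{1/2}Z^sz^s\rangle.$$
We use the identity $Z^s=(G^s)^TG^s-\sum_g1_g(G^s)^TG^s1_g$.

*The pure terms.* This identity, (A$_j$) and part 2 of Claim C.1 give $\|W^{1/2}Z^sW^{1/2}1_{\mathcal H_j^c}\|\le2\sigma\beta$. So replacing $y$ by $1_{\mathcal H_j}y$ changes $\mathcal Z(W^{1/2}y)$ by at most $4\sigma\beta\|y\|_F^2$. By (B$_j$) and part 1,
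$$|\mathcal Z(W^{1/2}y)|\le(b_j+4\sigma\beta)\|y\|_F^2,\qquad|\mathcal Z(z)|\le\nu\|z\|_1^2.$$

*The cross term outside $\mathcal H_{j-1}$.* By Cauchy–Schwarz, part 4, and part 2 at level $j-1$, these rows of $y$ contribute at most
$$\|y\|_F\big(\beta^2\|z\|_F^2+\nu\|z\|_1^2\big)^{1/2}.$$

*The cross term on $\mathcal H_{j-1}$.* On these rows, coherence gives $y^s=\chi^s\bar y$, where $\chi^s$ is diagonal with one sign per group and $\|\bar y\|\le\|y\|_F/\sqrt K$. Their contribution is $\langle\bar y,\sum_sv^s\rangle$, where $v^s=\chi^s1_{\mathcal H_{j-1}}W^{1/2}Z^sz^s$.

The identity for $Z^s$, (A$_j$) and part 1 give
$$\|v^s\|^2\le4\sigma^2\big(\|z^s\|^2+\nu\|z^s\|_1^2\big).$$
For $s\ne s'$, part 3 gives $|\langle v^s,v^{s'}\rangle|\le\lambda^2\nu\|z^s\|_1\|z^{s'}\|_1$. Since $(\sum_s\|z^s\|_1)^2\le K\|z\|_1^2$ and $4\sigma^2/K\le\beta^2$, the contribution is at most
$$\|y\|_F\big(\beta^2\|z\|_F^2+2\lambda^2\nu\|z\|_1^2\big)^{1/2}.$$

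Adding the two contributions and using the arithmetic–geometric mean inequality,
$$2|X|\le2\beta\|y\|_F^2+2\beta\|z\|_F^2+4\lambda^2\nu\beta^{-1}\|z\|_1^2.$$
Finally, $\nu+4\lambda^2\nu/\beta\le\lambda^{-30}$, which proves (10). ∎
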